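# Line-of-Sight Requirements for Relative Attitude Tracking Near a Nominal Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many line-of-sight measurements among $n\ge3$ spacecraft are needed to track relative attitude commands, with tolerance to small sensor errors. The spacecraft are at fixed, unknown positions within $\delta$ of a nominal formation, which the designer chooses with no three spacecraft collinear. The scheme of Wu and Lee is unaffected by $\delta$ and can be run with $3(n-1)$ lines-of-sight. We show that a tracking error $O(\delta^2)$ is achievable with $\lceil 11(n-1)/4\rceil$ lines-of-sight, and that no controller achieves it with fewer. For an error $O(\delta^k)$ with $k\ge2$, the largest possible saving from $3(n-1)$ lies between $\lfloor (n-1)/(3k-2)\rfloor$ and $(n-1)/k$. These savings require special geometry, as none is possible for almost every nominal formation.

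## I. Introduction

Spacecraft in formation can control their relative attitudes by observing one another. Each line-of-sight (LOS) has to be acquired and tracked by a sensor, so it is natural to ask how few of them suffice.

Relative attitude determination from LOS has been studied for two and three vehicles [1], [2], for planar formations [3], and for networks with reciprocal measurements [4]. Wu and Lee [5] developed a tracking controller for a chain of $n$ spacecraft, in which each linked pair observe each other and a common third spacecraft. When measurements are shared between links, it uses $3(n-1)$ LOS, as in their examples with four and seven spacecraft. The later leader-follower scheme of [6] uses four LOS per follower. Some agents can measure less when their translational motion is exploited [7], but here the positions are fixed, as in [5].

The number $3(n-1)$ also appears in bearing rigidity theory. Infinitesimal rigidity in $\mathsf{SE}(3)$ requires $6n-7$ independent scalar constraints [7], [8], and hence at least $3(n-1)$ LOS at every formation. However, rigidity determines the shape of the formation as well as the attitudes, and attitude control does not need the shape. At the other extreme, $2n$ LOS suffice if the nominal positions are trusted [9], but then a position error $\delta$ causes an attitude error $O(\delta)$.

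In this paper, we study the range between these extremes. Let $M(n,k)$ be the least number of LOS for which some nominal formation, with no three spacecraft collinear, and some controller give a tracking error $O(\delta^k+\eta)$, where $\eta$ bounds the LOS errors. For every $n\ge3$, we prove that

$$M(n,1)=2n,\qquad M(n,2)=\Big\lceil\frac{11(n-1)}4\Big\rceil,\tag{1}$$

$$\Big\lfloor\frac{n-1}{3k-2}\Big\rfloor\le 3(n-1)-M(n,k)\le\frac{n-1}{k}\qquad(k\ge2).\tag{2}$$

Thus the count in [5] is optimal if position errors must have no effect. For any fixed $k$ it can be reduced by a number proportional to $n$, and for $k=2$ the best reduction is one twelfth, up to rounding. We do not close the gap of a factor of about three in (2) for $k\ge3$.

The lower bounds cover centralized, dynamic and discontinuous controllers. They also cover nongeneric formations, where the counting theory of parallel redrawings [10] does not apply. The upper bounds use a memoryless controller on $\mathsf{SO}(3)$. Unlike that of [5], it forms attitude estimates and uses the nominal formation. To our knowledge, these are the first designs for stationary spacecraft that cancel the first-order effect of position errors with fewer than $3(n-1)$ LOS.

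## II. Problem Formulation

### A. Formation and Sensing Configuration

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge3$. For vectors indexed by $\mathcal N$, a double subscript denotes a difference, as in $p_{ij}=p_j-p_i$. We write $v\parallel w$ if $v$ is a scalar multiple of $w$.

| Symbol | Meaning |
|---|---|
| $p_i,\ \bar p_i\in\mathbb R^3$ | actual and nominal position of spacecraft $i$ |
| $R_i\in\mathsf{SO}(3)$ | its attitude |
| $s_{ij}(p)=p_{ij}/\lVert p_{ij}\rVert$ | inertial direction from $i$ to $j$ |
| $b_{ij}=R_i^Ts_{ij}(p)$ | LOS from $i$ to $j$ |
| $Q_{ij}=R_j^TR_i$ | relative attitude |

The *sensing set* $\mathcal D$ consists of the ordered pairs $(i,j)$ for which $b_{ij}$ is measured, and $m=|\mathcal D|$. We write $i\to j$ for $(i,j)\in\mathcal D$, and $i\leftrightarrow j$ if both directions are measured. The *edge set* $\mathcal E$ consists of the unordered pairs measured in at least one direction. A *design* is a pair $(\mathcal D,\bar p)$.

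**Assumption 1.** The positions are constant, and $\|p-\bar p\|\le\delta$. The controller knows $\bar p$ but not $p$.

**Assumption 2.** No three of the points $\bar p_i$ are collinear.

**Assumption 3.** The only measurements are the exact angular velocities and, for $(i,j)\in\mathcal D$, continuous unit vectors $\tilde b_{ij}(t)$ with $\|\tilde b_{ij}-b_{ij}\|\le\eta$.

The first assumption models a station-keeping error. The second extends the noncollinearity condition of [5] to all triples, and it ensures that no spacecraft hides another. The third excludes ranges and external landmarks. Communication is not restricted.

### B. Attitude Dynamics and Tracking Accuracy

With inertia $J_i$, body angular velocity $\Omega_i$ and control moment $u_i$,

$$J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=u_i,\qquad \dot R_i=R_i\hat\Omega_i.\tag{3}$$

Here $\hat vw=v\times w$, and $\vee$ denotes the inverse of the hat map. Fix smooth curves $R_i^d(t)$ with $\dot R^d_i=R_i^d\hat\Omega_i^d$, and let the commands be $Q^d_{ij}=(R_j^d)^TR_i^d$. All smooth commands along a chain have this form.

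A *controller* is any deterministic causal map from the measurements to the moments. A design has *order* $k$, for an integer $k\ge1$, if there are a controller, a nonempty open set $\mathcal O$ of initial states, and constants $C,\delta_0>0$ with the following property. For all $\delta,\eta\le\delta_0$, every $p$ allowed by Assumption 1, and every initial state in $\mathcal O$, the noise-free closed loop has a solution on $[0,\infty)$, and every solution on $[0,\infty)$ with measurements allowed by Assumption 3 satisfies

$$\limsup_{t\to\infty}\ \max_{i,j}\|Q_{ij}(t)-Q^d_{ij}(t)\|\le C(\delta^k+\eta).\tag{4}$$

Then $M(n,k)$ is the least $m$ among designs of order $k$. Constants, including those in $O(\cdot)$, may depend on the design.

## III. Relative Attitude Tracking Between Five Spacecraft

We first reduce tracking to a property of the linearized measurements. We then verify this property for five spacecraft with eleven LOS.

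### A. Kinematics of Lines-of-Sight

Let $b(p,R)\in(\mathsf S^2)^m$ collect the measured LOS. Vary $p_i$ with velocity $q_i$, and $R_i$ with velocity $\hat\omega_iR_i$. The derivative of $b_{ij}$ is

$$\|p_{ij}\|^{-1}R_i^T(I-s_{ij}s_{ij}^T)(q_{ij}-\omega_i\times p_{ij}).$$

Hence the derivative of $b$ vanishes if and only if

$$q_{ij}-\omega_i\times p_{ij}\parallel p_{ij}\quad\text{for all }(i,j)\in\mathcal D.\tag{5}$$

A solution $(q,\omega)$ is called a *flex* at $p$. Every rigid motion $q_i=\tau+\omega_0\times p_i$, $\omega_i=\omega_0$ is a flex. By subtracting one, any flex can be normalized so that $q_1=\omega_1=0$. The space $\mathcal F(p)$ of normalized flexes satisfies

$$\dim\mathcal F(p)\ge6(n-1)-2m,\tag{6}$$

with equality exactly when $b$ is a submersion at $(p,R)$.

A flex with $\omega=0$ is a *parallel redrawing*, or simply a redrawing. This means that $q_{ij}=\lambda_{ij}p_{ij}$ on every edge, for some scalars $\lambda_{ij}$. We call $q$ *trivial* on $U\subset\mathcal N$ if $q_i=\tau+\lambda p_i$ on $U$ for some $\tau$ and $\lambda$.

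**Proposition 1.** Suppose that no three of the $p_i$ are collinear. Every flex has the following properties:

(i) If $i\leftrightarrow j$, then $\omega_j-\omega_i\parallel p_{ij}$.

(ii) If $i\leftrightarrow j$, $i\to l$ and $j\to l$, then $\omega_i=\omega_j$.

(iii) If $q_{ij}\parallel p_{ij}$ for all pairs in $U$, then $q$ is trivial on $U$.

*Proof.* By (5) for both directions, $(\omega_j-\omega_i)\times p_{ij}$ is parallel to $p_{ij}$, so it is zero. This shows (i).

For (ii), subtract a rigid motion so that $\omega_i=0$ and $\omega_j=\gamma p_{ij}$. Let $\nu=p_{ij}\times p_{jl}\neq0$. Both $q_{ij}$ and $q_{il}$ are orthogonal to $\nu$, and therefore so is $q_{jl}$. But (5) gives $\nu\cdot q_{jl}=\gamma\|\nu\|^2$, so $\gamma=0$.

For (iii), each triangle in $U$ gives $(\lambda_{ij}-\lambda_{il})p_{ij}+(\lambda_{jl}-\lambda_{il})p_{jl}=0$. Hence all the $\lambda_{ij}$ are equal. ∎

Property (ii) is the infinitesimal form of the rule used in [2], [5]. For nonparallel unit vectors $v,w$, define the rotation

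$$\Gamma(v,w)=\Big[v,\ \frac{v\times w}{\|v\times w\|},\ \frac{v\times(v\times w)}{\|v\times w\|}\Big].$$

Since $\Gamma(Rv,Rw)=R\,\Gamma(v,w)$ and $\Gamma(s_{ij},s_{il})=\Gamma(-s_{ji},s_{jl})$, that rule can be written as

$$Q_{ij}=\Gamma(-b_{ji},b_{jl})\,\Gamma(b_{ij},b_{il})^T.\tag{7}$$

### B. Estimation and Tracking

A *$k$-estimator* is a smooth map $\Phi$ from a neighborhood of $b(\bar p,I)$ in $(\mathsf S^2)^m$ to $\mathsf{SO}(3)^n$ such that

$$\Phi_i(b(p,E))=E_1^TE_i+O(\epsilon^k),\qquad \epsilon=\|p-\bar p\|+\max_i\|E_i-I\|.\tag{8}$$

Although $\Phi$ is local, it can be used at all attitudes. Suppose that each spacecraft $i$ measures two LOS, toward $i'$ and $i''$ say. Define

$$T_i=\Gamma(s_{ii'}(\bar p),s_{ii''}(\bar p))\,\Gamma(\tilde b_{ii'},\tilde b_{ii''})^T,\qquad c=(T_i\tilde b_{ij})_{(i,j)\in\mathcal D},\qquad \tilde P_i=\Phi_i(c)\,T_i(R_i^d)^T.$$

Here $T_i$ is the TRIAD estimate [9] based on the nominal formation, and $\Phi_i$ corrects it. With $K=\mathrm{diag}[1,2,3]$ and $e_{\Omega_i}=\Omega_i-\Omega_i^d$, we use a standard computed-torque law (see [11]):

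$$u_i=\Omega_i\times J_i\Omega_i+J_i\Big(\dot\Omega_i^d-\Omega_i^d\times e_{\Omega_i}-e_{\Omega_i}-(R_i^d)^T(K\tilde P_i-\tilde P_i^TK)^\vee\Big).\tag{9}$$

**Proposition 2.** The following properties hold:

(i) Suppose that equality holds in (6) at $\bar p$, and that for all $p$ near $\bar p$,

$$\|\omega\|\le C'\|p-\bar p\|^{k-1}\|(q,\omega)\|\quad\text{on }\mathcal F(p).\tag{10}$$

Then a $k$-estimator exists. For $k=2$, given equality in (6), condition (10) holds as soon as $\omega=0$ on $\mathcal F(\bar p)$.

(ii) If every spacecraft measures at least two LOS and a $k$-estimator exists, then the design has order $k$ under (9). When $\eta=0$, (4) holds for almost every initial state.

*Proof.* As $b$ is a submersion, there are local coordinates $(b,\zeta)$ near $(\bar p,I)$, with $\zeta=0$ at that point. Let $\Phi_i(b)$ be the value of $E_1^TE_i$ at $(b,0)$.

Let $(p,E)$ have coordinates $(b,\zeta)$. The path $(b,\rho\zeta)$, $0\le\rho\le1$, stays within $O(\epsilon)$ of $(\bar p,I)$, and its velocity is a flex of size $O(\epsilon)$. Along it, the derivative of $E_1^TE_i$ is $E_1^T(\omega_i-\omega_1)^\wedge E_i$, which is $O(\epsilon^k)$ by (10). Integration gives (8). The last assertion of (i) holds because $\mathcal F(p)$ depends smoothly on $p$ where $b$ is a submersion.

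Next we show (ii). If $\eta=0$, then $T_i=E_i^TR_i$, where

$$E_i=\Gamma(s_{ii'}(p),s_{ii''}(p))\,\Gamma(s_{ii'}(\bar p),s_{ii''}(\bar p))^T=I+O(\delta)$$

is constant, and $c=b(p,E)$. Define the constant rotations $W_i=\Phi_i(b(p,E))E_i^T$. By (8), $W_i=E_1^T+O(\delta^k)$.

Let $P_i=W_iR_i(R_i^d)^T$ and $\xi_i=R_i^de_{\Omega_i}$. For small $\eta$, we have $\tilde P_i=P_i+O(\eta)$ uniformly in the attitudes. Hence (3) and (9) give

$$\dot P_i=P_i\hat\xi_i,\qquad\dot\xi_i=-\xi_i-(KP_i-P_i^TK)^\vee+O(\eta).$$

For $\eta=0$, the function $\mathrm{tr}[K(I-P_i)]+\frac12\|\xi_i\|^2$ has derivative $-\|\xi_i\|^2$. By LaSalle's principle, $\xi_i\to0$ and $P_i$ tends to one of the four diagonal rotations $D$. The linearization there is

$$\ddot\theta+\dot\theta+(\mathrm{tr}[KD]I-KD)\theta=0.$$

It is exponentially stable for $D=I$, and hyperbolic and unstable otherwise. Thus $P_i\to I$ from almost every initial state.

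A sufficiently small bounded perturbation of an exponentially stable equilibrium gives a proportional ultimate bound, for all initial states in a fixed neighborhood [12, Lemma 9.2]. Since $W_i=I+O(\delta)$, it follows that $\limsup\|P_i-I\|=O(\eta)$ on a fixed neighborhood $\mathcal O$ of the desired initial state. Finally,

$$\|Q_{ij}-Q_{ij}^d\|=\|P_j^TW_jW_i^TP_i-I\|,\qquad W_jW_i^T=I+O(\delta^k),$$

which gives (4). ∎

### C. A Design with Eleven Lines-of-Sight

Place four spacecraft on a horizontal square and the fifth above it:

$$\bar p_1=(0,0,0),\quad\bar p_2=(1,0,0),\quad\bar p_3=(1,1,0),\quad\bar p_4=(0,1,0),\quad\bar p_5=(0,0,1).$$

The sensing set is a ring of reciprocal measurements with one additional LOS:

$$1\leftrightarrow5\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow1,\qquad1\to2.\tag{11}$$

**Proposition 3.** For this design, $\omega=0$ on $\mathcal F(\bar p)$ and $\dim\mathcal F(\bar p)=2$. It has order two.

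*Proof.* Spacecraft 1 and 5 observe each other and Spacecraft 2, so $\omega_5=\omega_1=0$. Hence $\omega_2\parallel\bar p_{52}$. Proposition 1(i), applied along the path $1,4,3,2$, shows that $\omega_2$ is horizontal. Therefore $\omega_2=0$.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. Both $\omega_3$ and $\omega_4$ are multiples of $\mathbf e_2$, while their difference is a multiple of $\mathbf e_1$. So $\omega_3=\omega_4=\alpha\mathbf e_2$. By (5) for $(1,2)$, $(1,4)$ and $(2,3)$, the vectors $q_2,q_3,q_4$ are horizontal. The vertical component of (5) for $(4,3)$ then gives $\alpha=0$.

A normalized redrawing is determined by $\lambda_{12}$ and $\lambda_{14}$, because $q_3$ and $q_5$ are each fixed by two nonparallel edges. Thus $\dim\mathcal F(\bar p)\le2=24-22$, and equality holds in (6). Proposition 2 applies. ∎

The measurements do not reveal the aspect ratio of the rectangle, so this formation is not bearing rigid. However, changing the aspect ratio does not disturb the attitudes, and this is why one LOS can be saved.

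## IV. Relative Attitude Formation Tracking of Higher Order

### A. Tracking Between $3k-1$ Spacecraft

For $k\ge2$, a *$k$-cell* is a design with $n=3k-1$ and $m=3n-4$ in which every spacecraft measures at least two LOS, $\dim\mathcal F(\bar p)=2$, and (10) holds. By Proposition 2 it has a $k$-estimator. We show that three more spacecraft can reduce the unobserved deformation of a cell by another factor of $\delta$.

**Proposition 4.** A $k$-cell exists for every $k\ge2$.

*Proof.* Proposition 3 gives a 2-cell. Suppose that a $k$-cell is given, and write $\delta=\|p-\bar p\|$. Near $\bar p$, the space $\mathcal F(p)$ has a smooth basis consisting of the dilation $q_i=p_i-p_1$, $\omega=0$, and a second flex $(q^\circ(p),\omega^\circ(p))$. By (10), $\omega^\circ=O(\delta^{k-1})$.

The redrawing $q^\circ(\bar p)$ is not trivial. By Proposition 1(iii), there are spacecraft $i,j$ for which $q^\circ_{ij}(\bar p)$ is not parallel to $\bar p_{ij}$. Choose a plane $\Pi$ through $\bar p_i$ and $\bar p_j$ whose normal $\nu$ satisfies

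$$\nu\cdot q^\circ_{ij}(\bar p)\ne0.\tag{12}$$

Place new spacecraft $f,g$ in $\Pi$ and $h$ outside it. Generic choices preserve Assumption 2 and make $\bar p_{if},\bar p_{hg},\bar p_{gj}$ linearly independent. Add the nine LOS

$$i\leftrightarrow f\leftrightarrow h\leftrightarrow g\leftrightarrow j,\qquad f\to g.$$

Consider a normalized flex of unit norm of the enlarged design, where $\delta$ now includes the new positions. On the old spacecraft it equals $\lambda$ times the dilation plus $\theta(q^\circ,\omega^\circ)$, with $\lambda$ and $\theta$ bounded. By Proposition 1, $\omega_h=\omega_f$, and

$$\omega_j-\omega_i=(\omega_f-\omega_i)+(\omega_g-\omega_h)+(\omega_j-\omega_g).$$

The three terms on the right are multiples of the independent vectors $p_{if},p_{hg},p_{gj}$. The left side is $O(|\theta|\delta^{k-1})$, so each term is too. Hence, on all spacecraft,

$$\omega=O(|\theta|\delta^{k-1}).\tag{13}$$

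Next, take the $\nu$-component of $q_{ij}=q_{if}+q_{fg}+q_{gj}$. The vectors $p_{if},p_{fg},p_{gj}$ have $\nu$-components $O(\delta)$, so the right side is $O(\delta)$ by (5) and (13). The left side is $\theta\,\nu\cdot q^\circ_{ij}(\bar p)+O(\delta)$. From (12), $\theta=O(\delta)$. Now (13) gives (10) with $k+1$ in place of $k$.

At $\delta=0$, we have $\theta=0$ and $\omega=0$. The flex is then determined by $\lambda,\lambda_{if},\lambda_{fg},\lambda_{gj}$, since $q_h$ is fixed by two nonparallel edges. These four scalars satisfy the two independent equations

$$\lambda\bar p_{ij}=\lambda_{if}\bar p_{if}+\lambda_{fg}\bar p_{fg}+\lambda_{gj}\bar p_{gj}.$$

Thus $\dim\mathcal F(\bar p)\le2$, and equality follows from (6). ∎

### B. Tracking Between $n$ Spacecraft

**Proposition 5.** We have $M(n,1)\le2n$, and for $k\ge2$,

$$M(n,k)\le3(n-1)-\Big\lfloor\frac{n-1}{3k-2}\Big\rfloor.$$

*Proof.* The constant map $\Phi_i=I$ is a 1-estimator, so two LOS per spacecraft give order one.

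For $k\ge2$, let $\sigma=\lfloor(n-1)/(3k-2)\rfloor$. Take $\sigma$ copies of a $k$-cell that share only Spacecraft 1. Rotate them generically about it, so that Assumption 2 holds. Their estimators together form a $k$-estimator. If $\sigma=0$, start instead from three spacecraft with all six LOS, and use (7).

Add each remaining spacecraft $j$ at a generic position. Choose an existing LOS $i\to l$, and add $i\leftrightarrow j$ and $j\to l$. Equation (7) extends the estimator to $j$ without further error. The total is $3(n-1)-\sigma$ LOS, and Proposition 2(ii) applies. ∎

## V. Lower Bounds on the Number of Lines-of-Sight

### A. Indistinguishable Formations

**Proposition 6.** A design of order $k$ has the following properties:

(i) Let $\delta,\eta\le\delta_0$, let $p,p'$ be within $\delta$ of $\bar p$, and let the rotations $E_i$ lie in a sufficiently small fixed neighborhood of $I$. If $\|E_i^Ts_{ij}(p')-s_{ij}(p)\|\le\eta$ on $\mathcal D$, then

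$$\max_{i,j}\|E_i-E_j\|\le2C(\delta^k+\eta).\tag{14}$$

(ii) Every spacecraft measures at least two LOS.

(iii) If $k\ge2$, then $\omega=0$ on $\mathcal F(\bar p)$.

*Proof.* Fix a state in $\mathcal O$, and let $(R_i(t),\Omega_i(t))$ be a noise-free solution from it for the formation $p$. Then $(E_iR_i(t),\Omega_i(t))$ starts in $\mathcal O$ and satisfies (3) with the same moments. For the formation $p'$, its true LOS are within $\eta$ of the measurements of the first solution. It is therefore a closed-loop solution with those same measurements. Both solutions satisfy (4), while their relative attitudes differ in norm by the constant $\|E_i-E_j\|$. This shows (i).

If spacecraft $i$ measures at most one LOS, take $E_i\ne I$ to be a small rotation fixing it, and take the other rotations to be $I$. With $p=p'=\bar p$ and $\delta=\eta=0$, this contradicts (14), which shows (ii).

For (iii), take $p=\bar p$, $p'=\bar p+\epsilon q$ and $E_i=\exp(\epsilon\hat\omega_i)$. Then (14) applies with $\delta=O(\epsilon)$ and $\eta=O(\epsilon^2)$. It gives $\epsilon\omega_i=O(\epsilon^2)$, so $\omega_i=0$. ∎

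### B. Designs of Order Two

By (6), every LOS saved from $3(n-1)$ costs two dimensions of unobserved deformation. The next proposition limits how many such dimensions can leave the attitudes unchanged. Its first step adapts the partition count for body-and-hinge structures (see [10]). Rank bounds related to its second step, for regular graphs, appear in [13].

**Proposition 7.** If $\omega=0$ on $\mathcal F(\bar p)$, then $(\mathcal N,\mathcal E)$ is connected and

$$\dim\mathcal F(\bar p)\le\frac{n-1}2.$$

Consequently, every design of order two has $m\ge11(n-1)/4$.

*Proof.* We first show that if $\mathcal N$ is partitioned into $\ell$ parts, with $\mu$ edges joining different parts, then

$$2\mu\ge3(\ell-1).\tag{15}$$

Give each part $U$ a rigid motion $q_i=\tau_U+\omega_U\times\bar p_i$, $\omega_i=\omega_U$, and keep the part containing Spacecraft 1 at rest. Then (5) holds inside each part. For an edge $\{i,j\}$ between parts, let $\Delta\tau,\Delta\omega$ be the differences of their motions. Condition (5) holds in both directions if

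$$\Delta\omega\parallel\bar p_{ij},\qquad\Delta\tau+\Delta\omega\times\bar p_i\parallel\bar p_{ij}.$$

These equations have the form $L\omega=0$, $L\tau+L'\omega=0$, with the same $2\mu\times3(\ell-1)$ matrix $L$ in both. The kernel of $L$ has dimension $3(\ell-1)-\operatorname{rank}L$. Solvability for $\tau$ imposes at most $2\mu-\operatorname{rank}L$ conditions on it. If (15) fails, there is thus a normalized flex with $\omega\neq0$, a contradiction. The case $\ell=2$ shows connectedness.

Next, project $\bar p$ to planar points $\pi_i$ along a generic direction, so that no three of them are collinear. To each edge associate the row $w\mapsto\pi_{ij}^\perp\cdot w_{ij}$, acting on $w\in(\mathbb R^2)^n$, where $\perp$ denotes a quarter turn. Let $r_2$ be the rank of these rows.

Each element of $\mathcal F(\bar p)$ is a redrawing, so its projection lies in their kernel and has $w_1=0$. The projection determines every $\lambda_{ij}$, and hence determines $q$. Therefore

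$$\dim\mathcal F(\bar p)\le2(n-1)-r_2.\tag{16}$$

A linear dependence among the rows is a set of edge coefficients $\phi_{ij}=\phi_{ji}$ with $\sum_j\phi_{ij}\pi_{ij}=0$ at each vertex $i$. Its support has two properties:

(a) Each vertex that meets the support meets at least three of its edges, since no three points are collinear.

(b) No vertex set has exactly one edge of the support leaving it, as is seen by summing the equations over the set.

Let $\mathcal E^\circ$ be the set of edges that occur in some dependence, and let $U$ be a connected component of $(\mathcal N,\mathcal E^\circ)$. For $W\subset U$, let $r(W)$ be the rank of the rows of $\mathcal E^\circ$ inside $W$. We claim that $r(U)\ge\frac32(|U|-1)$.

The inequality $r(W)\ge\frac32(|W|-1)$ holds for a single vertex. Suppose that it holds for some $W\ne U$, and take an edge $e\in\mathcal E^\circ$ leaving $W$. Its row is spanned by the other rows of $\mathcal E^\circ$ in $U$. Among these, choose a minimal set $Z$ that spans it modulo the rows of $\mathcal E^\circ$ inside $W$. By minimality, $Z$ is independent modulo those rows, and there is a dependence whose support consists of $Z\cup\{e\}$ and some edges inside $W$.

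Let $X$ be the set of vertices outside $W$ that meet $Z\cup\{e\}$. By (a), each of them meets at least three of these edges. By (b), at least two of these edges join $X$ to $W$. Counting endpoints gives $2(|Z|+1)\ge3|X|+2$, so

$$r(W\cup X)\ge r(W)+|Z|\ge r(W)+\tfrac32|X|.$$

Repeating this step proves the claim.

Apply (15) to the $\ell$ components of $(\mathcal N,\mathcal E^\circ)$, including isolated vertices. Edges between components occur in no dependence, so

$$r_2\ge\sum_Ur(U)+\mu\ge\tfrac32(n-\ell)+\tfrac32(\ell-1)=\tfrac32(n-1).$$

By (16), $\dim\mathcal F(\bar p)\le(n-1)/2$. For a design of order two, Proposition 6(iii) and (6) now give $2m\ge\frac{11}2(n-1)$. ∎

Propositions 5, 6(ii) and 7 prove (1).

### C. Formations of Maximal Rank

Write $p_i=(x_i,y_i,z_i)$, and consider formations whose coordinates $x_i$ are distinct. The redrawings form the kernel of the matrix $A(p)$ that has, for each edge, the two rows

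$$q\mapsto x_{ij}q^y_{ij}-y_{ij}q^x_{ij},\qquad q\mapsto x_{ij}q^z_{ij}-z_{ij}q^x_{ij}.\tag{17}$$

Let $r$ be the maximum rank of $A(p)$ over these formations. This generic rank is described by Whiteley's theorem on parallel redrawings [10]. We need the further fact that it is attained when the $x_i$ are prescribed, so we give a direct proof.

**Proposition 8.** For any sensing set, the following properties hold:

(i) For any distinct $x_1,\dots,x_n$, there are $y_i,z_i$ such that $A(p)$ has rank $r$.

(ii) If $A(p)$ has rank $r$, the $\omega$-components of $\mathcal F(p)$ form a space of dimension at least $3(n-1)-m$.

*Proof.* Fix the $x_i$. Choose $y,z$ generically, so that no three points are collinear and the matrix (17) of every graph on $\mathcal N$ has the largest rank possible for these $x_i$.

A *cluster* is a maximal set $U$, with $|U|\ge2$, on which every redrawing of $\mathcal E$ is trivial. Its scale factor $\lambda_U(q)$ is a linear function of the redrawing. By maximality, two clusters share at most one vertex, and if they share one, their scale factors are different functions. Each edge lies in exactly one cluster.

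Let $H$ be the union of the complete graphs on the clusters. It has the same redrawings at $p$ as $\mathcal E$, and hence the same rank. By Proposition 1(iii), the rows of $H$ inside $U$ span the space of functionals $w\mapsto\sum_{i\in U}F_{U,i}\cdot w_i$ with

$$\sum_{i\in U}F_{U,i}=0,\qquad\sum_{i\in U}F_{U,i}\cdot p_i=0.\tag{18}$$

This space has dimension $3|U|-4$. We claim that these spaces are independent. Otherwise, there is a nonzero family $F$ that satisfies (18) for every cluster and

$$\sum_{U\ni i}F_{U,i}=0\quad\text{for every }i.\tag{19}$$

Choose one with the fewest nonzero vectors $F_{U,i}$, and call the corresponding pairs $(U,i)$ *active*.

Let $q$ be a redrawing, and let $w\in\mathbb R^{3n}$ have zero $x$-components. The rank for $H$ is constant along $p+\epsilon w$ for small $\epsilon$. So $q$ extends to a smooth family of redrawings of $H$ along this line. Its derivative $q'$ at $\epsilon=0$ satisfies $q'_{ij}-\lambda_U(q)w_{ij}\parallel p_{ij}$ within each cluster. Thus $q'-\lambda_U(q)w$ is trivial on $U$, and (18) gives

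$$\sum_{i\in U}F_{U,i}\cdot q'_i=\lambda_U(q)\sum_{i\in U}F_{U,i}\cdot w_i.$$

The left sides sum to zero by (19). As the $y$- and $z$-components of $w$ are arbitrary,

$$\sum_{U\ni i}\lambda_U(q)F_{U,i}\parallel\mathbf e_1\quad\text{for every }i.\tag{20}$$

By (18) and (19), a cluster or vertex that occurs in an active pair occurs in at least two. If a vertex occurs in exactly two, then (19), (20) and the difference of the scale factors show that both of its vectors are parallel to $\mathbf e_1$. If a cluster occurs in exactly two, say with vertices $i,j$, then both of its vectors are orthogonal to $p_{ij}$. They are not parallel to $\mathbf e_1$, since $x_{ij}\ne0$. Hence these two situations cannot occur at the same active pair.

Give the active pair $(U,i)$ the weight $3-4/a_U$, where $a_U$ is the number of active pairs of $U$. Every weight is at least $1$. At a vertex with exactly two active pairs, both weights are at least $5/3$. So each vertex that occurs receives total weight at least $3$. If there are $n_a$ active pairs, involving $n_c$ clusters and $n_v$ vertices, then

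$$3n_a-4n_c\ge3n_v.$$

Regard (18) and (19) as $4n_c+3n_v$ equations in the $3n_a$ active unknowns. They have four independent linear relations, because the sums of (18) over all clusters follow from (19). Their solution space therefore has dimension at least four. It contains a nonzero solution that vanishes at any one chosen active pair. This contradicts the choice of $F$, and proves the claim.

It follows that

$$\operatorname{rank}A(p)=\sum_U(3|U|-4).\tag{21}$$

At every formation with distinct $x$-coordinates, the rows inside $U$ have rank at most $3|U|-4$. Thus (21) equals $r$, which shows (i).

For (ii), keep these sets $U$, and take any formation of rank $r$. By (21), the block of rows inside $U$ has rank $3|U|-4$, and the ranks of the blocks add. Write (5) as $\tilde Aq=B\omega$, with two rows of the form (17) for each LOS. The range of $\tilde A$ is the product of the ranges of its blocks. So a given $\omega$ extends to a flex if and only if it does so in each block separately.

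Suppose that the block of $U$ contains $m_U$ LOS and imposes $c_U$ independent conditions on $\omega$. Counting its rows gives $c_U\le2m_U-(3|U|-4)$. The conditions involve only the $\omega_i$ with $i\in U$, and they hold when these are equal, so $c_U\le3|U|-3$. Adding the two inequalities gives $2c_U\le2m_U+1$, and hence $c_U\le m_U$.

The admissible $\omega$ thus form a space of dimension at least $3n-m$. Normalization removes three dimensions, which shows (ii). ∎

Outside a proper algebraic set of nominal formations, the $\bar x_i$ are distinct and $A(\bar p)$ has maximal rank for every sensing set. By Propositions 6(iii) and 8(ii), every design of order two at such a formation has $m\ge3(n-1)$. The sensing count of [5] is therefore optimal at almost every nominal formation.

### D. Designs of Arbitrary Order

A design that saves LOS must lie where $A$ loses rank. We show that a high order forces the minors of $A$ to vanish to high multiplicity, and then bound this multiplicity by their degree.

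**Proposition 9.** Every design of order $k\ge2$ has $m\ge(3-1/k)(n-1)$.

*Proof.* Let $\sigma=3(n-1)-m$, and assume that $\sigma>0$. Choose the inertial axes so that the $\bar x_i$ are distinct. Delete the columns of $q_1$ from $A$, which does not change its rank, and put $d=3(n-1)-r$.

The equations for $\mathcal F(\bar p+\epsilon v)$ have coefficients that are polynomial in $\epsilon\in\mathbb R$ and $v\in\mathbb R^{3n}$. Let $\kappa$ be the generic dimension of their solution space. By (6) and Proposition 8(ii),

$$\kappa\ge2\sigma,\qquad\kappa-d\ge\sigma.\tag{22}$$

Over the principal ideal domain $\mathbb R(v)[\epsilon]$, the kernel of a matrix is a free direct summand. After clearing denominators in $v$, we obtain $\kappa$ solutions that are polynomial in $(\epsilon,v)$ and remain independent at $\epsilon=0$, for all $v$ outside a proper algebraic set. Fix such a vector $v_0$.

Let $(q(\epsilon,v),\omega(\epsilon,v))$ be one of these solutions. With $\epsilon$ as a parameter, solve

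$$\frac{dv}{d\rho}=q(\epsilon,v),\qquad\frac{dE_i}{d\rho}=\epsilon\,\hat\omega_i(\epsilon,v)E_i,\qquad v(0)=v_0,\quad E_i(0)=I.$$

The solution is analytic in $(\epsilon,\rho)$ near the origin, and $E_1\equiv I$. The velocity of $(\bar p+\epsilon v,E)$ is a flex, so all measured LOS are constant in $\rho$. Applying (14) with $\eta=0$ and $\delta=O(|\epsilon|)$ gives $E_i-I=O(|\epsilon|^k)$, uniformly for small $\rho$.

By analyticity, $E_i-I$ is divisible by $\epsilon^k$. Differentiating at $\rho=0$ yields $\omega(\epsilon,v_0)=O(\epsilon^{k-1})$. From (5),

$$A(\bar p+\epsilon v_0)\,q(\epsilon,v_0)=O(\epsilon^{k-1}).\tag{23}$$

As $k\ge2$, we have $\omega(0,v_0)=0$, so the $\kappa$ vectors $q(0,v_0)$ are independent. Complete the vectors $q(\epsilon,v_0)$ by constant columns to a square matrix $S(\epsilon)$ that is invertible at zero. An $r\times r$ minor of $AS$ omits only $d$ columns, so it contains at least $\kappa-d$ columns of the form (23). By the Cauchy–Binet formula for $A=(AS)S^{-1}$, every $r\times r$ minor $\Delta$ of $A$ satisfies

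$$\Delta(\bar p+\epsilon v)=O\big(\epsilon^{(\kappa-d)(k-1)}\big)\tag{24}$$

at $v=v_0$. The coefficients of the powers of $\epsilon$ are polynomials in $v$, and $v_0$ was generic. Hence (24) holds for every $v$.

By Proposition 8(i), we can choose $v$ with zero $x$-components such that $A(\bar p+v)$ has rank $r$. Along $\bar p+\epsilon v$, the $2(n-1)$ columns of $q^y$ and $q^z$ in (17) are constant. They are independent, since the graph is connected by Proposition 7. The other columns are affine in $\epsilon$.

Choose an $r\times r$ minor that contains all the constant columns and is nonzero at $\epsilon=1$. Its degree in $\epsilon$ is at most $r-2(n-1)=n-1-d$. Comparing with (24) and using (22),

$$n-1\ge d+(\kappa-d)(k-1)=\kappa+(\kappa-d)(k-2)\ge k\sigma.\qquad∎$$

Propositions 5 and 9 prove (2). In particular, $M(n,k)=3(n-1)$ for every $k\ge n$.

## VI. Examples

The mechanism of the design (11) can be seen directly. Spacecraft 2 does not measure $b_{21}$. The angle between $b_{21}$ and $b_{25}$ follows exactly from the two measured angles of the triangle $125$. The angle between $b_{21}$ and $b_{23}$ follows, to within $O(\delta^2)$, from the three measured angles of the quadrilateral $1234$, whose angle sum is $2\pi+O(\delta^2)$. Since $b_{21},b_{23},b_{25}$ are not coplanar, these two angles recover the missing LOS locally to within $O(\delta^2)$.

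For $n=4\sigma+1$, the optimum in (1) can be attained with at most three LOS per spacecraft. Choose distinct points $c_{-1},c_0,\dots,c_{2\sigma-1}$ on a circle in the $yz$-plane. Form a folded ladder whose rung $j\ge0$ has spacecraft at $(0,c_j)$ and $(1,c_j)$, and add an apex at $(0,c_{-1})$. Use reciprocal LOS along both rails, across the odd rungs, and between the apex and both ends of rung 0. Use a single LOS across each even rung, from $(0,c_j)$ to $(1,c_j)$. The total is $11\sigma$.

To verify this design, label the first five spacecraft as in Section III-C. The argument of Proposition 3 gives $\omega=0$ at the apex and on rungs 0 and 1. Suppose that $\omega=0$ on an odd rung $j$, and let $v,v'$ be the next two rail directions. The vectors $v,v',\mathbf e_1$ are independent, so Proposition 1(i) gives $\omega=\alpha v$ at both ends of rung $j+1$, and $\omega=\alpha v+\beta v'$ at both ends of rung $j+2$.

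Summing the normal components of (5) around the first of these two rectangles gives $\alpha=0$. The second then gives $\beta=0$. By induction, $\omega=0$ on $\mathcal F(\bar p)$. Proposition 7 forces equality in (6), and Proposition 2 gives order two.

For $n=29$, the results are as follows. The lower bound for $k=3$ uses $M(n,3)\ge M(n,2)$.

| Effect of position errors | Least number of LOS |
|---|---|
| $O(\delta)$ | 58 |
| $O(\delta^2)$ | 77 |
| $O(\delta^3)$ | between 77 and 80 |
| $O(\delta^{10})$ | 82 or 83 |
| none, as in [5] | 84 |
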